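# Discounted Backups Limit the Division of Labor in Decentralized Boltzmann Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinated Boltzmann MCTS (CB-MCTS) discounts old rollouts so that each agent can follow its teammates' changing plans. We ask whether agents that forget in this way can still divide their work when they communicate their visit frequencies. On wide trees of any depth, pure Boltzmann selection with discounting reduces to Sinkhorn scaling for two agents, and interchangeable agents end up with nearly the same distribution of plans. For two agents and two goals, we find the exact low-temperature threshold. With $K$ routes, discount $\gamma$, temperature $\alpha$ and uniform exploration rate $\lambda$, the probability of covering both goals tends to
$$\max\{\tfrac12,\ 1-\lambda-\sqrt{2\kappa}\},\qquad \kappa=\lim_{\alpha\to0} K e^{-2/\alpha}\,\frac{\log\gamma}{\log\alpha}.$$
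Without discounting, the number of routes plays no role.

## 1 Introduction

In decentralized Monte Carlo Tree Search, each agent searches its own tree and scores its rollouts against plans sampled from its teammates (Best et al. 2019). CB-MCTS (Nguyen et al. 2026) combines this scheme with Boltzmann selection (Painter et al. 2023) and discounted statistics (Garivier and Moulines 2011). A basic test, used in its Frozen Lake experiments, is whether identical agents head for different goals.

The usual explanation of such a split is that Boltzmann learners respond to expected rewards, so their symmetric equilibrium loses stability at low temperature (McKelvey and Palfrey 1995; Kianercy and Galstyan 2012). This presumes accurate averages. In CB-MCTS, however, every node is discounted at every iteration, whether or not it is visited. A rarely visited node therefore stores little more than its last return.

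This paper determines what that does to coordination. We first compute the visit distribution on wide trees, with an error independent of depth, and deduce that interchangeable agents cannot specialize there. We then solve a two-goal problem under the CB-MCTS selection and backup rules. A non-asymptotic bound shows that any division of labor dissolves when there are too many routes. A low-temperature analysis gives the critical number of routes, including its constant, and the limiting performance on both sides.

The closest earlier work concerns the *hot stove effect*, by which a learner who favors recent outcomes comes to avoid risk (Denrell and March 2001). The one-level, last-return case of Theorem 1 is in essence due to Denrell (2007). Jehiel and Samet (2005) study last-return values on game trees under greedy selection. The fixed points in Theorem 2 are instances of the risk-averse quantal response equilibria of Mazumdar, Panaganti, and Shi (2024), where risk aversion is assumed. Our contraction argument is the one Franklin and Lorenz (1989) used for matrix scaling. To our knowledge, the link between discounted search and matrix scaling is new, as is the coordination threshold.

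## 2 Problem Statement

Each agent has a finite, fully expanded tree whose leaves are its plans. Node $j$ stores a count $N_j$ and a value $\bar X_j$, both initially zero. An iteration descends from the root, choosing a child $j\in\mathcal C(i)$ of node $i$ with probability
$$\pi_j=(1-\lambda)\frac{e^{\bar X_j/\alpha}}{\sum_{j'\in\mathcal C(i)}e^{\bar X_{j'}/\alpha}}+\frac{\lambda}{|\mathcal C(i)|}.\tag{1}$$
Agent $n$ reaches a plan $a^n$, samples its teammates' plans $a^{-n}$ independently from their published distributions, and receives the marginal contribution $r=g(a^n,a^{-n})-g(a^{-n})\in[0,1]$. Let $I_j$ indicate that $j$ was visited. For a discount factor $\gamma\in[0,1)$, the updated statistics are
$$N_j^+=\gamma N_j+I_j,\qquad \bar X_j^+=\bar X_j+(r-\bar X_j)/N_j^+\ \text{ if }I_j=1.\tag{2}$$
Other values are unchanged. Throughout,
$$W=\frac1{1-\gamma},\qquad \Lambda=e^{1/\alpha},\qquad \tau=\frac{\Lambda-1}{\Lambda+1}.$$

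Agents communicate after each *epoch*. Epoch $k$ has $kT_1$ iterations. At its end, each agent $n$ publishes the frequencies $p^n_k$ with which it visited its plans during that epoch. Statistics carry over, and the initial distributions $p_0^n$ are arbitrary.

This protocol isolates the coordination that the search itself produces. Nguyen et al. instead publish a separately optimized distribution over a short list of plans. That step can break symmetry on its own, and we do not analyze it.

**Definition 1.** In the *two-goal problem*, each of two agents has a tree of depth one with an even number $K$ of routes. Half lead to each goal, as recorded by $\sigma_j=\pm1$. The utility $g$ is the number of distinct goals reached. The *leaning* of agent $n$ is $u_k^n=\sum_j\sigma_jp_k^n(j)$. Plans drawn from the published distributions cover both goals with probability
$$\mathrm{PR2}_k=(1-u_k^1u_k^2)/2.$$

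In this problem the entropy bonus of CB-MCTS vanishes, because all children are terminal. Its schedules for $\alpha$ and $\lambda$ depend only on the root count, which converges geometrically to $W$. Thus (1) and (2) are the CB-MCTS rules with the root count at its limit.

For comparison, consider an undiscounted agent ($\gamma=1$) with the same $\alpha$ and $\lambda$, facing a fixed leaning $-v$. By the law of large numbers, its own leaning converges to $(1-\lambda)\tanh(v/2\alpha)$. This map has a stable positive fixed point whenever $\alpha<(1-\lambda)/2$, for every $K$.

## 3 Boltzmann MCTS with Discounted Backup

In this section $\lambda=0$, there is no entropy bonus, and every internal node has at least $K\ge2$ children.

### 3.1 Visit Distribution

Let $\mu(j)$ be the probability that a uniform descent visits $j$. For fixed published distributions, define the *response*
$$R(a)\ \propto\ \frac{\mu(a)}{\mathbb E[e^{-r/\alpha}\mid a]}.\tag{3}$$
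We use Hilbert's metric $d(p,q)=\max_a\log\frac{p(a)}{q(a)}-\min_a\log\frac{p(a)}{q(a)}$ and set
$$\eta=\frac{4\gamma W\Lambda^2}{\alpha(K-1)}.$$

**Theorem 1.** *For each $\varepsilon>0$ there are $C,c>0$ such that the visit frequencies $p$ of an epoch of length $T$ satisfy $d(p,R)\le\eta+\varepsilon$ with probability at least $1-Ce^{-cT}$, whatever the preceding history.*

For deterministic rewards, $R$ is the Gibbs distribution proportional to $\mu e^{r/\alpha}$, although no soft backup is performed. For random rewards, (3) emphasizes the worst outcomes of a plan.

### 3.2 Coordination Analysis

Call two agents *interchangeable* if they have the same tree and swapping their plans swaps their rewards.

**Theorem 2.** *The following hold almost surely.*

*(a) In a team of any size, interchangeable agents 1 and 2 satisfy $\limsup_k d(p_k^1,p_k^2)\le(\Lambda+1)\eta$.*

*(b) In any team of two, (3) has a unique fixed point $(p_*^1,p_*^2)$, and $\limsup_k d(p_k^n,p_*^n)\le(\Lambda+1)\eta/2$.*

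Both bounds vanish as $K\to\infty$, for every fixed $\alpha$ and $\gamma$. To identify the limit in (b), consider
$$\Gamma(a,b)\propto p^1(a)\,p^2(b)\,e^{(g(a)+g(b)-g(a,b))/\alpha}.$$
Replacing $p^1$ by its response rescales the rows of $\Gamma$ so that its first marginal is proportional to $\mu^1(a)e^{g(a)/\alpha}$. Agent 2 does the same for the columns. These are the steps of Sinkhorn's algorithm (Sinkhorn 1967). The limit is the entropic optimal transport plan between the two solo Gibbs distributions, with the team's utility as the *cost*.

## 4 Two-Goal Problem

We now restore uniform exploration. The first result holds for all parameters and all initial distributions, including a perfect division of the goals.

**Theorem 3.** *For every $\lambda\in[0,1]$, almost surely*
$$\limsup_k|u_k^n|\le\frac{4\gamma W\Lambda^2}{\alpha K}+\frac{2\Lambda}{\sqrt K}.$$

For fixed $\gamma$, keeping the agents apart therefore requires $\alpha\le(2+o(1))/\log K$, whereas a constant temperature suffices without discounting. Our main result shows that the constant 2 is sharp and resolves the transition. Let
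$$\ell=\frac{\log\alpha}{\log\gamma},$$
the number of iterations over which the weight of a return decays to $\alpha$.

**Theorem 4.** *Fix $\gamma,\lambda\in(0,1)$, $\kappa>0$, and initial leanings $u_0^1>0>u_0^2$. Let $\alpha\to0$ with $K/(\ell e^{2/\alpha})\to\kappa$. For every $\varepsilon>0$, all sufficiently small $\alpha$, and all $T_1$ sufficiently large given $\alpha$, with probability at least $1-\varepsilon$,*
$$\limsup_k\Big|\mathrm{PR2}_k-\max\{\tfrac12,\ 1-\lambda-\sqrt{2\kappa}\}\Big|\le\varepsilon.$$

For $\lambda<1/2$, the critical number of routes is thus
$$K_c\sim\frac{(1-2\lambda)^2}{8}\cdot\frac{\log\alpha}{\log\gamma}\cdot e^{2/\alpha}.$$
At any fixed fraction of $K_c$, even weak opposite leanings grow into a stable division. Above $K_c$, the agents cover both goals no more often than two coin tosses would.

The threshold comes from a near cancellation. To first order, an agent mirrors its teammate's leaning exactly, so corrections of order $e^{-1/\alpha}$ decide the outcome. Finite temperature pulls the leaning toward zero. Memory pushes it outward, because a route that fails within $\ell$ iterations of a success keeps enough value to be tried again.

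The proofs of Theorems 1–4 are in the Appendix.

## 5 Conclusion

Discounting changes the equilibria of decentralized Boltzmann search. With enough alternatives, interchangeable agents lose their division of labor, and in the two-goal problem the point of failure can be computed exactly. In that regime, coordination has to come from a further mechanism, such as optimizing the published distributions. The exact threshold on deeper trees, where the entropy bonus is active, remains open.

## Appendix: Technical Results

The argument proceeds as follows:

- First, we fix notation and prove two averaging lemmas.
- Second, we prove Theorems 1 and 2 for general trees.
- Third, we prove Theorem 3 by a Lyapunov drift argument.
- Finally, we expand the two-goal response to order $1/\Lambda$ and deduce Theorem 4.

### Notations and Assumptions

Consider one agent during an epoch of length $T$. Write $\langle f\rangle$ for the average of $f$ over the epoch, $\mathbb E_t$ for expectation given everything before iteration $t$, and $\Delta$ for the change during that iteration. Put $\psi(x)=e^{-x/\alpha}$.

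An error is *negligible* if, for each $\varepsilon>0$, its size exceeds $\varepsilon$ with probability at most $Ce^{-cT}$. Here $C,c>0$ may depend on $\varepsilon$ and the model, but not on the preceding history or the published distributions. The symbols $\simeq$ and $\lesssim$ denote equality and inequality up to negligible errors. Since epoch $k$ has length $kT_1$, such errors tend to zero almost surely. They are also small in all epochs simultaneously, with probability tending to one as $T_1\to\infty$.

### Preliminary Results

**Lemma 1.**

*(a) If $f_t$ is bounded and determined by the iterations up to $t+L$, for fixed $L$, then $\langle f_t\rangle\simeq\langle\mathbb E_tf_t\rangle$.*

*(b) If $V$ is a bounded function of the state, then $\langle\mathbb E_t\Delta V\rangle\simeq0$.*

*(c) If $f_j$ is bounded and changes only when $j$ is visited, then $\langle I_jf_j^+\rangle\simeq\langle f_j\,\mathbb E_tI_j\rangle$.*

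*Proof.* For (a), apply Azuma's inequality in each residue class modulo $L+1$. For (b), apply (a) to $\Delta V$, whose sum telescopes. For (c), note that $I_j(f_j^+-f_j)=\Delta f_j$ telescopes, and apply (a) to $I_jf_j$. ∎

**Lemma 2.** *If $\mathbb E_tI_j\le\theta$ always, then $\langle I_j|\bar X_j^+-r|\rangle\lesssim\theta\gamma W\langle I_j\rangle$.*

*Proof.* On a visit, $|\bar X_j^+-r|\le1-1/N_j^+\le\gamma N_j$. By Lemma 1(a), the left side is therefore $\lesssim\theta\gamma\langle N_j\rangle$. Averaging (2) gives $\langle N_j\rangle\simeq W\langle I_j\rangle$. ∎

### Proof of Theorem 1

Let $\theta=\Lambda/(\Lambda+K-1)$. A node $j$ at depth $h$ satisfies $\mu(j)\Lambda^{-h}\le\mathbb E_tI_j\le\theta^h$. Define
$$S_j=\langle I_j\psi(r)\rangle,\qquad Y_j=\langle I_j\psi(\bar X_j^+)\rangle.$$
Both are at least $\langle I_j\rangle/\Lambda$. This is bounded away from zero up to a negligible error, so we may take logarithms.

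By Lemma 1(c), $Y_j\simeq\langle\psi(\bar X_j)\,\mathbb E_tI_j\rangle$. The factor $\psi(\bar X_j)$ cancels the numerator in (1). Hence $Y_j\simeq Y_{j'}$ for siblings $j,j'$.

Since $\psi$ is $1/\alpha$-Lipschitz, Lemma 2 gives
$$|\log(Y_j/S_j)|\lesssim\eta_h:=\theta^h\gamma W\Lambda/\alpha.$$
Siblings therefore satisfy $|\log(S_j/S_{j'})|\lesssim2\eta_h$.

For a parent $i$, the number $S_i/\mu(i)$ is the average of $S_j/\mu(j)$ over its children. So $\log(S_j/\mu(j))$ changes by $\lesssim2\eta_h$ on the step to depth $h$. Summing down to a leaf $a$ yields
$$\Big|\log\frac{S_a}{\mu(a)S_{\rm root}}\Big|\lesssim2\sum_{h\ge1}\eta_h=\frac\eta2.$$
Finally, Azuma's inequality gives $S_a\simeq p(a)\,\mathbb E[\psi(r)\mid a]$. Thus $d(p,R)\lesssim\eta$. ∎

### Proof of Theorem 2

We use the theorem of Birkhoff (1957): a positive matrix $M$ satisfies $d(Mp,Mq)\le\tanh(D/4)\,d(p,q)$, where
$$D=\max_{a,a',b,b'}\log\frac{M_{ab}M_{a'b'}}{M_{ab'}M_{a'b}}.$$
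If the entries lie in $[1/\Lambda,1]$, the factor is at most $\tau$. Taking reciprocals, multiplying by $\mu$ and normalizing all preserve $d$. Hence $p\mapsto\mu/(Mp)$, normalized, is a $\tau$-contraction. Also $d(R,\mu)\le1/\alpha$, so the upper limits below are finite by Theorem 1.

(a) In epoch $k+1$, let $M_{ab}$ be the expectation of $\psi(r)$ for agent 1 when it plays $a$, agent 2 plays $b$, and the others are sampled. By interchangeability, the two responses are proportional to $\mu/(Mp_k^2)$ and $\mu/(Mp_k^1)$, with the same $M$. Theorem 1 gives
$$d(p_{k+1}^1,p_{k+1}^2)\lesssim\tau\,d(p_k^1,p_k^2)+2\eta.$$
Take upper limits and use $1/(1-\tau)=(\Lambda+1)/2$.

(b) The joint response is a $\tau$-contraction for the maximum of the two distances. This metric is complete on pairs of positive probability vectors, so there is a unique fixed point. The distance $d_k$ to it satisfies $d_{k+1}\lesssim\tau d_k+\eta$. Take upper limits again. ∎

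### Proof of Theorem 3

Suppose the teammate's leaning is $-v$. Route $j$ *succeeds* ($r=1$) with probability $(1+\sigma_jv)/2$ and otherwise *fails* ($r=0$). Put
$$w_j=e^{\bar X_j/\alpha},\quad Z=\sum_jw_j,\quad U=\sum_j\sigma_j\pi_j,\quad \Omega=\frac1\Lambda\sum_j\sigma_jw_j.$$
Then $K\le Z\le K\Lambda$ and $\lambda/K\le\pi_j\le w_j/K\le\Lambda/K$. The leaning $u$ published after the epoch satisfies $u\simeq\langle U\rangle$. Moreover, $U=(1-\lambda)\Lambda\Omega/Z$.

Let $m=(1+1/\Lambda)/2$ and $\chi(x)=(1-\Lambda^{-x})(1-\Lambda^{x-1})$. Direct calculation gives
$$\mathbb E[\Lambda^{r-1}\mid j]=m(1+\sigma_j\tau v),\qquad \frac{w_j}\Lambda=2m-\frac1{w_j}-\chi(\bar X_j).$$
Substitute these into $\mathbb E_t\Delta\Omega=\sum_j\pi_j\sigma_j(\mathbb E_t[w_j^+\mid j]-w_j)/\Lambda$, using the second identity on the Boltzmann part of $\pi_j$. Since $\sum_j\sigma_j=0$,
$$\mathbb E_t\Delta\Omega=m(\tau v-U)-\lambda\Omega/K+e,$$
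where
$$|e|\le\frac1\alpha\sum_j\mathbb E_t\big[I_j|\bar X_j^+-r|\big]+\sum_j\pi_j\chi(\bar X_j).$$
For $r\in\{0,1\}$ we have $\chi(x)\le|x-r|/\alpha$. Lemmas 1 and 2 therefore give $\langle|e|\rangle\lesssim2\gamma W\Lambda/(\alpha K)$.

Choose $V$ with $V'(x)=\min\{1,\max\{0,1+x/\sqrt K\}\}$. Then $V'(\Omega)U\ge U$, because $U\le0$ wherever $V'<1$. Also $V'(\Omega)\Omega\ge-\sqrt K/4$. Since $|\Delta\Omega|\le1$, Taylor's formula gives
$$\mathbb E_t\Delta V(\Omega)\le m(\tau|v|-U)+|e|+\frac3{4\sqrt K}.$$
Apply Lemma 1(b), use $m\ge1/2$, and repeat with the goals exchanged:
$$|u|\lesssim\tau|v|+\frac{4\gamma W\Lambda}{\alpha K}+\frac2{\sqrt K}.\tag{4}$$
Taking upper limits for both agents and using $1/(1-\tau)\le\Lambda$ proves the theorem. ∎

### Proof of Theorem 4

We keep the preceding notation and put
$$s=\frac{1+v}2,\qquad y=\frac{1-v}2,\qquad z_*=2sy-\lambda.$$
The symbols $o(\cdot)$ and $O(\cdot)$ refer to deterministic bounds as $\alpha\to0$, uniform in $v$. Negligible errors vanish as $T\to\infty$ with $\alpha$ fixed. Since $\ell\to\infty$, we have $\Lambda/K=o(1/\Lambda)$.

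**Lemma 3.** *Fix $\xi,\delta>0$ and let $v\in[\xi,1]$.*

*(a) If $z_*\ge\delta$, then*
$$u\simeq v+\frac{2sy\,v}{\Lambda}\Big(\frac{z_*}\kappa-\frac2{z_*}\Big)+o(1/\Lambda).$$

*(b) If $z_*\le\delta\le\kappa\xi$ and $\alpha$ is small, then $(1-\lambda)v/2\lesssim u\lesssim v-\xi/\Lambda$.*

*Proof.* **Step 1: an exact balance.** Call a route *hot* if its last return was 1, and *cold* otherwise. Let $n_\pm$ count the hot routes of each sign, and let $G=n_+-n_-$. Define
$$z=\frac{(1-\lambda)K}{Z},\qquad b=\frac{\lambda+z}{K}\le\frac1K,\qquad q_\pm=\frac zK\sum_{j\text{ cold},\ \sigma_j=\pm1}(w_j-1).$$
Then $\pi_j=b+z(w_j-1)/K$. A route of sign $\pm$ is chosen with probability $\pi_\pm=(1\pm U)/2$, and a cold one with probability $b(K/2-n_\pm)+q_\pm$. Hence
$$\begin{aligned}\mathbb E_t\Delta n_+&=b(K/2-n_+)+q_+-y\pi_+,\\ \mathbb E_t\Delta n_-&=b(K/2-n_-)+q_--s\pi_-.\end{aligned}\tag{5}$$
Subtracting gives
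$$\mathbb E_t\Delta G=\frac{v-U}2-bG+q_+-q_-,\tag{6}$$
and Lemma 1(b) yields
$$\frac{v-u}2\simeq\langle bG\rangle-\langle q_+-q_-\rangle.\tag{7}$$

**Step 2: most weights are close to $1$ or $\Lambda$.** Because $N_j^+\le W$, a failure leaves a value of at most $\gamma$. Cold routes therefore have $w_j\le\Lambda^\gamma$.

Let $L=\lceil\alpha^{-2}\rceil$. Call a visit *quick* if the same route was visited in the preceding $L$ iterations. An iteration is a quick visit with conditional probability at most $L\Lambda/K$. It is a quick visit to a cold route with conditional probability at most $L\Lambda^\gamma/K$.

Run $2KL$ iterations from any state. By a union bound and Chernoff's bound, the following hold except with probability $Ke^{-\lambda L}+2e^{-2L^2/3}=o(1/K)$:

- Every route is visited in the last $KL$ iterations.
- There are at most $4L^2\Lambda$ quick visits.
- At most $4L^2\Lambda^\gamma$ of them are to cold routes.

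Let $\hat w_j$ equal $\Lambda$ for hot routes and $1$ for cold ones. Suppose all returns of $j$ in the $L$ iterations before its last visit agree with its last return. Then $|w_j-\hat w_j|\le\Lambda W\gamma^L/\alpha$. Any other cold route was last visited quickly and has error at most $\Lambda^\gamma$. Any other hot route received a quick visit while cold, within the last $KL+L$ iterations, and has error at most $\Lambda$. Thus
$$\sum_j|w_j-\hat w_j|\le8L^2\Lambda^{1+\gamma}+K\Lambda W\gamma^L/\alpha=o(K).$$
Call a state *regular* if it satisfies this bound. By Lemma 1(a), irregular states have frequency $\lesssim o(1/K)$.

Put $P=(\Lambda-1)n_+/K$, $Q=(\Lambda-1)n_-/K$ and $\phi=(\lambda+z)/2$. In a regular state, $q_\pm=o(1)$ and
$$Z/K=1+P+Q+o(1),\qquad U=z(P-Q)+o(1).\tag{8}$$
Also $\pi_+=\phi+zP+o(1)$ and $\pi_-=\phi+zQ+o(1)$, so (5) becomes
$$\begin{aligned}\mathbb E_t\Delta n_+&=s\phi-yzP-bn_++o(1),\\ \mathbb E_t\Delta n_-&=y\phi-szQ-bn_-+o(1).\end{aligned}\tag{9}$$

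**Step 3: failures soon after a success.** Let $f_\pm$ be the frequency of failures on routes of sign $\pm$ whose last success is at most $\ell$ iterations old. We claim that
$$f_\pm\simeq\frac{sy}{\kappa\Lambda}\langle z\pi_\pm\rangle+o(1/\Lambda).\tag{10}$$

Charge each such failure to that last success. Consider a success at time $t$ on a visit that is not quick. The route has weight $\Lambda-o(1)$ until its next visit, while $Z$ changes by at most $(\ell+1)\Lambda=o(K)$ up to time $t+\ell$. It is therefore revisited within $\ell$ iterations with probability $(\ell\Lambda/K)(z+o(1))$.

Further revisits contribute at most $(\ell\Lambda/K)^2=o(1/\Lambda)$ in expectation. Quick visits at time $t$ have probability $o(1)$ and also contribute $o(1/\Lambda)$. For either sign, the success and failure probabilities multiply to $sy$. Since $\ell\Lambda/K\sim1/(\kappa\Lambda)$, Lemma 1(a) gives (10).

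We next relate $f_\pm$ to $q_\pm$. Write $\psi_j=1/w_j$. A failure $h$ iterations after the route's last success leaves a value in $[\gamma^h/W,\ W\gamma^h]$. As $\gamma^\ell=\alpha$, the inequalities $1-e^{-x}\le x$ and $e^{-x}\le1/x$ give
$$|1-\psi_j^+-\mathbf 1_{\{h\le\ell\}}|\le W\gamma^{|h-\ell|},\qquad \psi_j^+(1-\psi_j^+)\le W\gamma^{|h-\ell|}.$$
Both left sides vanish if the route has never succeeded. For each $h$, at most one route had its last success $h$ iterations ago, and it is chosen with probability at most $\Lambda/K$. Summing over $h$ and applying Lemma 1,
$$\Big\langle\sum_{\text{cold},\,\pm}\pi_j(1-\psi_j)\Big\rangle\simeq f_\pm+O(\Lambda/K),\qquad \Big\langle\sum_{\text{cold}}\pi_j\psi_j(1-\psi_j)\Big\rangle\lesssim O(\Lambda/K).$$
Now
$$\pi_j(1-\psi_j)=\frac zK(w_j-1)+\frac\lambda K(1-\psi_j),\qquad \frac\lambda K\le\frac\lambda z\,\pi_j\psi_j.$$
It follows that
$$\langle q_\pm\rangle\lesssim f_\pm+o(1/\Lambda).\tag{11}$$
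If $z$ exceeds a positive constant outside a set of frequency $o(1/\Lambda)$, then (11) holds with $\simeq$.

**Step 4: proof of (a).** Here $s,y\ge\lambda/2$. Define
$$\tilde P=P-\frac{s^2}{z_*},\quad \tilde Q=Q-\frac{y^2}{z_*},\quad \rho=\Big(\frac{\tilde P^2}s+\frac{\tilde Q^2}y\Big)^{1/2},\quad \nu=\frac{\lambda}{2(1-\lambda)}.$$
In a regular state, (8) gives $\phi=z\,[sy/z_*+\nu(\tilde P+\tilde Q)]+o(1)$. The inner product of $\nabla_{P,Q}\,\rho$ with the drift (9) is then at most
$$\frac z\rho\Big[\nu(\tilde P+\tilde Q)^2-\frac ys\tilde P^2-\frac sy\tilde Q^2\Big]+o(1).\tag{12}$$
Indeed, the term $-bn_+$ contributes positively only if $\tilde P<0$, in which case $bn_+=O(1/\Lambda)$. The same holds for $-bn_-$.

By Cauchy–Schwarz,
$$(\tilde P+\tilde Q)^2\le\Big(\frac sy+\frac ys\Big)\Big(\frac ys\tilde P^2+\frac sy\tilde Q^2\Big),$$
and
$$1-\nu\Big(\frac sy+\frac ys\Big)=\frac{z_*}{2sy(1-\lambda)}\ge\delta.$$
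So (12) is at most $-\delta\lambda z\rho/2+o(1)$. By (8), $1/z=O(1+\rho)$. Hence for each fixed $\varepsilon>0$ there is $c_0>0$ such that (12) is at most $-c_0$ whenever $\rho\ge\varepsilon$ and $\alpha$ is small.

Let $V=F(\rho)$, where $F'$ is 0 on $[0,\varepsilon]$, 1 on $[2\varepsilon,\infty)$, and linear in between. As a function of $(P,Q)$, $V$ has a bounded Lipschitz gradient. The steps of $(P,Q)$ have size at most $(\Lambda-1)/K$, so
$$\frac K{\Lambda-1}\,\mathbb E_t\Delta V\le-c_0\mathbf 1_{\{\rho\ge2\varepsilon\}}+O(1)\,\mathbf 1_{\{\text{irregular}\}}+O(\Lambda/K).$$
By Lemma 1(b), states that are irregular or have $\rho\ge2\varepsilon$ have frequency $\lesssim o(1/\Lambda)$. Since $|bG|\le1$, they contribute $o(1/\Lambda)$ to $\langle bG\rangle$.

In all other states, up to $O(\varepsilon)+o(1)$,
$$z=z_*,\qquad U=v,\qquad (\Lambda-1)bG=(\lambda+z)(P-Q)=\frac{2sy\,v}{z_*}.$$
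Thus (11) holds with $\simeq$. As $\varepsilon$ is arbitrary, (7) and (10) give
$$\frac{v-u}2\simeq\frac{2sy\,v}{\Lambda z_*}-\frac{sy\,v\,z_*}{\kappa\Lambda}+o(1/\Lambda),$$
which is (a).

**Step 5: proof of (b).** Let $J=sP+yQ$. In a regular state, $z(P+Q)=1-2\phi+o(1)$, so (9) gives
$$\frac K{\Lambda-1}\,\mathbb E_t\Delta J=\frac{z-z_*}2+O(J/\Lambda)+o(1).$$
Fix $M>0$. Apply Lemma 1(b) to $F(J)$, where $F'$ is 1 on $[0,M]$, 0 beyond $M+1$, and linear in between. Since $z_*\le\delta$, we obtain $\langle z\mathbf 1_{\{J\le M\}}\rangle\lesssim\delta+o(1)$. Regular states with $J>M$ have $z\le1/M$. As $M$ is arbitrary, $\langle z\rangle\lesssim\delta+o(1)$. By (10) and (11),
$$\langle q_+\rangle\lesssim\frac{\xi/4+o(1)}{\Lambda}.\tag{13}$$

Let $G^-=\max\{-G,0\}$. In a regular state with $G\le0$, (6) and (8) give $\mathbb E_t\Delta G\ge\xi/3$. Also $\Delta(G^-)^2\le-2G^-\Delta G+1$ and $G^-\le K$. Irregular states have frequency $o(1/K)$, so Lemma 1(b) yields $\langle G^-\rangle\lesssim O(1)$.

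Now write
$$bG=\frac{\lambda G}K+\frac{z(P-Q)}{\Lambda-1}.$$
This gives $\langle bG\rangle\gtrsim(u-o(1))/\Lambda$. Combining it with (7) and (13),
$$(v-u)\Big(\frac12+\frac1\Lambda\Big)\gtrsim\frac{v-\xi/4-o(1)}\Lambda,$$
which proves the upper bound in (b).

For the lower bound, $z\ge(1-\lambda)/\Lambda$. Hence $\lambda G/K\le\frac\lambda{1-\lambda}U+o(1)$ in regular states with $G\ge0$. In those with $G<0$, we have $U\ge-\Lambda G^-/K-o(1)$, and $\langle\Lambda G^-/K\rangle\lesssim o(1)$. Therefore
$$\langle bG\rangle\lesssim\frac\lambda{1-\lambda}u+o(1).$$
Equation (7) now gives $u\gtrsim\frac{1-\lambda}{1+\lambda}v-o(1)$, which exceeds $(1-\lambda)v/2$ for small $\alpha$. ∎

**Iterating the response.** Define $v_*\ge0$ by
$$v_*^2=\max\{0,\ 1-2\lambda-2\sqrt{2\kappa}\}.$$
The bracket in Lemma 3(a) is positive for $0<v<v_*$ and negative for $v>v_*$.

Consider the two sequences
$$u_0^1,\ -u_1^2,\ u_2^1,\dots\qquad\text{and}\qquad -u_0^2,\ u_1^1,\ -u_2^2,\dots$$
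By symmetry of the goals, each term is the leaning $u$ obtained when $v$ equals the preceding term. Let $(x_k)$ be either sequence, so $x_0>0$. Fix a small $\varepsilon>0$ and take $\alpha$ small. Then take $T_1$ so large that, with probability at least $1-\varepsilon$, the negligible errors in (4) and Lemma 3 are below $\Lambda^{-2}$ in every epoch. We work on this event.

By (4), always $|x_{k+1}|\le|x_k|+\varepsilon$. Apply Lemma 3 with $\xi=\varepsilon$ and $\delta=\kappa\varepsilon$, exchanging the goals if $x_k<0$. It gives $c_1>0$ such that
$$|x_k|\ge v_*+\varepsilon\ \Longrightarrow\ |x_{k+1}|\le|x_k|-c_1/\Lambda.$$
Hence $|x_k|\le v_*+2\varepsilon$ for all large $k$. This suffices if $v_*=0$.

Suppose $v_*>0$. We may assume that $\varepsilon\le v_*/2$ and that $z_*\ge\sqrt\kappa$ at $v=v_*+2\varepsilon$. Let $\xi=\min\{x_0,(1-\lambda)v_*/4\}$. Lemma 3 gives $c_2>0$ such that
$$\begin{aligned}\xi\le x_k\le v_*-\varepsilon\ &\Longrightarrow\ x_{k+1}\ge x_k+c_2/\Lambda,\\ x_k\ge v_*-\varepsilon\ &\Longrightarrow\ x_{k+1}\ge(1-\lambda)x_k/2-\Lambda^{-2}.\end{aligned}$$
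Taking $\varepsilon\le v_*/3$ makes the last bound at least $\xi$ for small $\alpha$. So the sequence never falls below $\xi$. It eventually stays in $[\xi,v_*+2\varepsilon]$, where its steps are $o(1)$ by Lemma 3(a). Thus $x_k\ge v_*-2\varepsilon$ for all large $k$.

Both $u_k^1$ and $-u_k^2$ are therefore eventually within $2\varepsilon$ of $v_*$. So $\mathrm{PR2}_k$ is eventually within $2\varepsilon$ of
$$\frac{1+v_*^2}{2}=\max\{\tfrac12,\ 1-\lambda-\sqrt{2\kappa}\}.$$
Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎
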